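\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tH}{\mathsf{H}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Short Proof of Exact Recovery for Simultaneous Blind Demixing and Super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
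\maketitle

\begin{abstract}
We revisit the theorem of Wang, Chen, Fan, Zhao and Yu that the vectorized Hankel lift demixes and super-resolves $K$ point source signals from $n\gtrsim Ksr\log(sn)$ samples. We give a short proof in which an exact dual certificate is built one sample at a time by unbiased rounding. The only concentration inequality used is Freedman's. For $K\ge2$ the published statement lacks a condition on the mean of the subspace vectors and is false without one. We obtain the stated sample complexity when the mean is zero or $K=1$, and we quantify the effect of a nonzero mean.
\end{abstract}

\section{Introduction}
In simultaneous blind demixing and super-resolution, $K$ point source signals are blurred by unknown point spread functions, and only their sum is observed. The case $K=1$ is blind super-resolution \cite{chi,vhl}, and the case $K=2$ occurs in joint radar-communications \cite{vargas}. When each point spread function lies in a known subspace, the task becomes that of demixing $K$ matrices whose Hankel lifts have low rank.

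For $K=1$, Chen, Gao, Mao and Wei \cite{vhl} proved that nuclear norm minimization succeeds with $n\gtrsim sr\log^4(sn)$ samples, building on \cite{emac}. Here $r$ is the number of spikes and $s$ is the subspace dimension. Wang et al.\ \cite[Theorem III.1]{wang} stated the bound $n\gtrsim Ksr\log(sn)$ for all $K$. Their argument uses the golfing scheme \cite{gross}, six results from \cite{vhl}, and three further lemmas given without proof. It needs logarithmically many batches of size at least of order $K\sqrt{nsr}\log(sn)$, which forces $n$ to grow like $K^2$. The complexity of the method is in fact quoted as $K^2sr\log^4(sn)$ in \cite[Remark III.4]{chen24}, and we know of no earlier proof of the stated rate. A single logarithm is known to suffice in compressed sensing \cite{ripless} and in unstructured matrix completion, where recent proofs use trace moments \cite{hariri} or U-statistics \cite{yan}. Those results do not cover the present model.

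In this paper we prove the stated rate by a different construction. A certificate must have its $j$-th antidiagonal average parallel to the $j$-th measurement vector. We enforce these $n$ conditions one after another, each by a correction of mean zero that preserves the earlier ones. The certificate is then exact, and its size is governed by a martingale. The proof needs no partition of the samples, no near-isometry on the tangent spaces, no estimate of the coherence between signals, and no treatment of an inexact certificate. It rests on one deterministic estimate (Lemma~\ref{lem:weights}) and one probabilistic estimate (Lemma~\ref{lem:mart}).

Several ingredients are borrowed. Kyng and Sachdeva \cite{ks} analyzed a randomized Gaussian elimination for Laplacians as a stopped matrix martingale, and our recursion follows that pattern. The optimality condition is a form of the one in \cite{cr}. Tracking antidiagonal averages in both $\ell_2$ and $\ell_\infty$ comes from \cite{emac,vhl}, and preconditioning by the inverse second moment comes from \cite{kg}. The trimmed lift below is modeled on the weighted Hankel matrices in \cite{peller}, and our weights are produced by the iteration of Rubio de Francia \cite{rdf}.

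\section{Problem formulation and convex method}
\subsection{Problem Formulation}
The $k$-th signal has spikes at $\tau_{k,\ell}\in[0,1)$ with amplitudes $d_{k,\ell}$, for $1\le\ell\le r$. The Fourier samples of its point spread function form the vector $\bm B_k\bm h_k$, where $\bm B_k\in\C^{n\times s}$ is known and $\bm h_k\in\C^s$ is unknown. Put
\[
\bm X_k^\natural=\sum_{\ell=1}^r d_{k,\ell}\bm h_k\bm a_{\tau_{k,\ell}}^\tT,
\qquad \bm a_\tau=(e^{-2\pi\imath j\tau})_{j=0}^{n-1}.
\]
These matrices are fixed. Write $\bm X[j]$ for the $j$-th column of a matrix $\bm X$, and $\bm b_{k,j}^\tH$ for the $j$-th row of $\bm B_k$. The observations are
\begin{equation}\label{eq:obs}
y_j=\sum_{k=1}^K\bm b_{k,j}^\tH\bm X_k^\natural[j],\qquad 0\le j<n.
\end{equation}

\subsection{Convex Method}
Fix $n_1+n_2=n+1$. We view an $sn_1\times n_2$ matrix as an $n_1\times n_2$ array of \emph{cells}, each a vector in $\C^s$, with indices starting at zero. The vectorized Hankel lift $\cH(\bm X)$ of $\bm X\in\C^{s\times n}$ has $\bm X[p+q]$ in cell $(p,q)$. The program of \cite{wang} is
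\begin{equation}\label{eq:mvhl}
\min_{\{\bm X_k\}}\sum_{k=1}^K\|\cH(\bm X_k)\|_*
\ \ \text{s.t.}\ \sum_{k=1}^K\bm b_{k,j}^\tH\bm X_k[j]=y_j\ \ \forall j.
\end{equation}

\section{Main results}
The two assumptions are those of \cite{wang}.

\begin{assumption}\label{as:b}
The vectors $\bm b_{k,j}$ are independent copies of a random vector $\bm b\in\C^s$ with $\E[\bm b\bm b^\tH]=\bm I_s$ and $\|\bm b\|_\infty^2\le\mu_0$.
\end{assumption}

This assumption implies $\|\E\bm b\|_2\le1$. Define
\[
\sigma=\begin{cases}1,&K=1,\\ 1-\|\E\bm b\|_2^2,&K\ge2.\end{cases}
\]

\begin{assumption}\label{as:inc}
For each $k$, let $\cH(\bm X_k^\natural)=\bm U_k\bm\Sigma_k\bm V_k^\tH$ be a singular value decomposition with $\bm U_k\in\C^{sn_1\times r}$ and $\bm V_k\in\C^{n_2\times r}$. Each of the $n_1$ consecutive $s\times r$ blocks of $\bm U_k$, and each row of $\bm V_k$, has squared Frobenius norm at most $\mu_1r/n$.
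\end{assumption}

The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{as:b} and~\ref{as:inc} hold, let $c_1\ge1$, and suppose that
\begin{equation}\label{eq:rate}
\sigma n\ge Cc_1K\mu_0\mu_1sr\log(sn).
\end{equation}
Then, with probability at least $1-(sn)^{-c_1}$, the only minimizer of \eqref{eq:mvhl} is $\{\bm X_k^\natural\}_{k=1}^K$.
\end{theorem}

\begin{remark}
If $\E\bm b=\bm0$ or $K=1$, then $\sigma=1$ and this is Theorem III.1 of \cite{wang}. That theorem is printed with no condition on the mean, and the next section shows that it cannot hold in this generality. The later paper \cite{chen24} does assume $\E\bm b=\bm0$.
\end{remark}

\section{Counterexamples}
Take $K=2$, $r=1$, $n\ge2$ and $n_1=\lceil n/2\rceil$. Let $\bm X_k^\natural=\bm h\bm a_{\tau_k}^\tT$ with $\bm h\ne\bm0$ and $\tau_1\ne\tau_2$. Assumption~\ref{as:inc} holds with $\mu_1=2$. If $\bm B_1\bm h=\bm B_2\bm h$, then exchanging $\bm X_1^\natural$ and $\bm X_2^\natural$ changes neither the data nor the objective, so recovery fails.

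Suppose that $\sigma=0$, and choose $\bm h=\E\bm b$. Then $\E|\bm b^\tH\bm h-1|^2=0$, so recovery fails almost surely for every $n$. This happens when $\bm b$ is a uniformly random row of the $s\times s$ discrete Fourier matrix, whose first entry is always $1$.

The factor $\sigma$ is also needed when it is positive. Let $s=1$, and let $b$ equal $-1$ with probability $\varepsilon\le1/2$ and $1$ otherwise. Then $\mu_0=1$ and $\sigma=4\varepsilon(1-\varepsilon)$. All the $b_{k,j}$ equal $1$ with probability $(1-\varepsilon)^{2n}\ge e^{-2\sigma n}$. A failure probability of at most $n^{-c_1}$ therefore requires $\sigma n\ge(c_1/2)\log n$.

\section{Proofs of Main Result}\label{sec:proof}
Put
\[
\nu=\mu_1r/n,\qquad \kappa=Ks\mu_0/\sigma .
\]
The theorem is vacuous if $sn=1$. Otherwise \eqref{eq:rate} says that $\kappa\nu\le1/(Cc_1\log(sn))$. The assumptions force $\mu_0,\mu_1\ge1$, so $1\le Ks\le\kappa\le n$ for large $C$. Discarding singular vectors with singular value zero preserves the bounds in Assumption~\ref{as:inc}, so we may take each $\bm\Sigma_k$ invertible.

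We identify a family $\{\bm X_k\}$ with the matrix $\bm X\in\C^{Ks\times n}$ obtained by stacking its members. On $\C^{Ks}$ we use the norm $|\bm v|=\|\bm v\|_2/\sqrt K$. For matrices, $\|\cdot\|$ is the spectral norm.

Let $\bm z_j\in\C^{Ks}$ be the stack of the vectors $\bm b_{k,j}/\sqrt{s\mu_0}$. The $\bm z_j$ are independent, their $K$ blocks have Euclidean norm at most $1$, and
\begin{equation}\label{eq:cov}
\bm C:=\E[\bm z_j\bm z_j^\tH]\succeq(K/\kappa)\bm I .
\end{equation}
For $K=1$ this is isotropy. For $K\ge2$ it follows from
\[
\E\Big|\sum_k\bm v_k^\tH\bm b_{k,j}\Big|^2\ge\sum_k\operatorname{Var}(\bm v_k^\tH\bm b_{k,j})\ge\sigma\|\bm v\|_2^2 .
\]
We use no other property of the $\bm z_j$.

We may also assume that $\bm z_j$ takes its values in a fixed set $\Omega_j$ of at most $(Ks)^2+2$ points, by a classical reduction \cite{richter}. Let $f(\bm z_j)$ be the conditional probability, given $\bm z_j$, that recovery fails. The bounded random vector $(\bm z_j\bm z_j^\tH,f(\bm z_j))$ lies in a real space of dimension $(Ks)^2+1$, and its mean lies in the convex hull of its range. By Carath\'eodory's theorem, some law on at most $(Ks)^2+2$ values of $\bm z_j$ gives the same mean. Substituting this law changes neither $\bm C$ nor the failure probability. We do this for each $j$ in turn.

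The concentration inequality we need is the following case of \cite[Corollary 1.3]{tropp}.

\begin{theorem}[Matrix Freedman inequality]\label{thm:freedman}
Let $\bm M_0=\bm0,\bm M_1,\dots,\bm M_n$ be a martingale of complex $d_1\times d_2$ matrices with increments $\bm\Delta_j=\bm M_{j+1}-\bm M_j$, and let $\E_j$ denote conditional expectation at time $j$. If $\|\bm\Delta_j\|\le R$ and $\sum_j\E_j\|\bm\Delta_j\|^2\le v$ almost surely, then for $\varepsilon>0$,
\[
\mathbb P(\|\bm M_n\|\ge\varepsilon)\le(d_1+d_2)\exp\Big(-\frac{\varepsilon^2/2}{v+R\varepsilon/3}\Big).
\]
\end{theorem}

\subsection{Deterministic Optimality Condition}
Let $m=\min(n_1,n_2)$. Antidiagonal $j$ consists of the $w_j=\min(j+1,n-j,m)$ cells with $p+q=j$. Let $\cH^\dagger(\bm Z)\in\C^{s\times n}$ have as its $j$-th column the average of these cells of $\bm Z$, so that $\cH^\dagger\cH=\cI$. With $\bm P_k=\bm U_k\bm U_k^\tH$ and $\bm Q_k=\bm V_k\bm V_k^\tH$, the projections onto the tangent space $T_k$ and its complement are
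\begin{align*}
\cP_{T_k}(\bm Z)&=\bm P_k\bm Z+\bm Z\bm Q_k-\bm P_k\bm Z\bm Q_k,\\
\cP_{T_k^\perp}(\bm Z)&=(\bm I-\bm P_k)\bm Z(\bm I-\bm Q_k).
\end{align*}
Let $\bm G$ be the stack of the matrices $\cH^\dagger(\bm U_k\bm V_k^\tH)$. Call column $j$ of a matrix in $\C^{Ks\times n}$ \emph{aligned} if it is a multiple of $\bm z_j$. Call the matrix aligned if all its columns are.

\begin{theorem}\label{thm:opt}
Suppose that for every $\bm X\in\C^{Ks\times n}$ there are $\bm W_k\in T_k^\perp$ such that the stack of the $\bm X_k+\cH^\dagger(\bm W_k)$ is aligned. Suppose also that for $\bm X=\bm G$ one can choose them with $\|\bm W_k\|<1$. Then $\bm X^\natural$ is the only minimizer of \eqref{eq:mvhl}.
\end{theorem}

\begin{proof}
Let $\bm X^\natural+\bm D$ be feasible with objective no larger than that of $\bm X^\natural$. Then $\bm z_j^\tH\bm D[j]=0$ for all $j$. Hence, whenever the stack $\bm Y$ of the matrices $\cH^\dagger(\bm Z_k)$ is aligned,
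\begin{equation}\label{eq:orth}
\sum_k\langle\bm Z_k,\cH(\bm D_k)\rangle=\sum_jw_j\bm Y[j]^\tH\bm D[j]=0 .
\end{equation}
Take the $\bm W_k$ belonging to $\bm G$. The subgradient inequality for the nuclear norm, followed by \eqref{eq:orth} with $\bm Z_k=\bm U_k\bm V_k^\tH+\bm W_k$, gives
\begin{align*}
0&\ge\sum_k\Big(\operatorname{Re}\langle\bm U_k\bm V_k^\tH,\cH(\bm D_k)\rangle+\|\cP_{T_k^\perp}\cH(\bm D_k)\|_*\Big)\\
&\ge\sum_k(1-\|\bm W_k\|)\,\|\cP_{T_k^\perp}\cH(\bm D_k)\|_* .
\end{align*}
So $\cH(\bm D_k)\in T_k$ for all $k$. Now take the $\bm W_k$ belonging to $\bm D$. With $\bm Z_k=\cH(\bm D_k)+\bm W_k$, equation \eqref{eq:orth} reads $\sum_k\|\cH(\bm D_k)\|_\tF^2=0$. Thus $\bm D=\bm0$.
\end{proof}

\subsection{Construction of Dual Certificate}
\subsubsection{A trimmed lift}
We first choose a right inverse of $\cH^\dagger$ under which antidiagonals of very different lengths share no rows or columns. Rows always mean rows of cells.

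For $0\le t\le\lfloor\log_2m\rfloor$, the antidiagonals of \emph{level} $t$ are those in $J_t=\{j:2^t\le w_j<2^{t+1}\}$. Let $\bm E_t$ and $\bm E_t'$ be the coordinate projections onto the rows and the columns that meet an antidiagonal of level at most $t$. Both are zero for $t<0$. If $t$ is not the top level, these antidiagonals lie in two corner squares of side $2^{t+1}$, so they meet at most $2^{t+2}$ rows and $2^{t+2}$ columns. If $t$ is the top level, then $\|\bm U_k\|_\tF^2=\|\bm V_k\|_\tF^2\le m\nu<2^{t+1}\nu$. In both cases
\begin{equation}\label{eq:corner}
\|\bm E_t\bm U_k\|_\tF^2\le2^{t+2}\nu,\qquad\|\bm E_t'\bm V_k\|_\tF^2\le2^{t+2}\nu .
\end{equation}

For $j\in J_t$, discard the cells of antidiagonal $j$ that lie in a row of $\bm E_{t-4}$ or a column of $\bm E_{t-4}'$. At most $2\cdot2^{t-2}$ cells are lost, so $w_j'\ge w_j/2$ remain. For $\bm X\in\C^{s\times n}$, let $\cL(\bm X)$ have $(w_j/w_j')\bm X[j]$ in each remaining cell of antidiagonal $j$, and zero in the discarded cells. Then $\cH^\dagger\cL=\cI$.

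Put $\bm\Pi_t=\bm E_t-\bm E_{t-4}$ and $\bm\Pi_t'=\bm E_t'-\bm E_{t-4}'$. For $j\in J_t$, the matrix $\bm N=\cL(\bm v\bm e_j^\tT)$ has at most one nonzero cell in each row and column, and
\begin{equation}\label{eq:N}
\bm N=\bm\Pi_t\bm N\bm\Pi_t',\qquad\|\bm N\|\le2\|\bm v\|_2 .
\end{equation}
For a stack $\bm\Xi$, define $\cL_t(\bm\Xi)$ by setting the columns outside $J_t$ to zero and forming the block diagonal matrix of the $K$ lifts $\cL(\bm\Xi_k)$. Distinct levels that are congruent modulo $4$ occupy disjoint rows and disjoint columns. Therefore
\begin{equation}\label{eq:four}
\max_k\|\cL(\bm\Xi_k)\|\le4\max_t\|\cL_t(\bm\Xi)\| .
\end{equation}

\subsubsection{Rounding one column at a time}
Define $\cR$ on stacks by $\cR(\bm\Xi)_k=\cH^\dagger\cP_{T_k}\cL(\bm\Xi_k)$. In Theorem~\ref{thm:opt} we will take
\begin{equation}\label{eq:W}
\bm W_k=\cP_{T_k^\perp}\cL(\bm\Xi_k).
\end{equation}
Given $\bm X$, we thus need $\bm\Xi$ such that $\bm X+(\cI-\cR)(\bm\Xi)$ is aligned.

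We round a vector $\bm v$ to $\lambda_j(\bm v)\bm z_j$, where $\lambda_j(\bm v)=\bm z_j^\tH\bm C^{-1}\bm v$. By \eqref{eq:cov} and $\|\bm z_j\|_2\le\sqrt K$,
\begin{equation}\label{eq:round}
\begin{gathered}
\E[\lambda_j(\bm v)\bm z_j]=\bm v,\\
|\lambda_j(\bm v)|\le\kappa|\bm v|,\qquad\E|\lambda_j(\bm v)|^2\le\kappa|\bm v|^2 .
\end{gathered}
\end{equation}
Starting from $\cS_0=0$, define linear maps for $j=0,\dots,n-1$ by
\begin{align}
\cF_j(\bm v)&=\bm v\bm e_j^\tT-\cS_j\cR(\bm v\bm e_j^\tT),\notag\\
\bm\Gamma_j\bm v&=\bm v-\big(\cR\cF_j(\bm v)\big)[j],\notag\\
\bm u_j=\bm u_j(\bm X)&=\big(\bm X-\cR\cS_j(\bm X)\big)[j],\notag\\
\cS_{j+1}(\bm X)&=\cS_j(\bm X)+\cF_j\bm\Gamma_j^{-1}\big(\lambda_j(\bm u_j)\bm z_j-\bm u_j\big).\label{eq:rec}
\end{align}
If $\bm\Gamma_j$ is singular, set $\cS_{j+1}=\cS_j$ instead. The move $\cF_j$ alters column $j$ and uses $\cS_j$ to repair the effect on the earlier columns. By induction, $\cS_j(\bm X)$ vanishes in the columns $l\ge j$, and $\cS_j$, $\cF_j$, $\bm\Gamma_j$, $\bm u_j$ depend only on $\bm z_0,\dots,\bm z_{j-1}$.

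\begin{lemma}\label{lem:align}
If every $\bm\Gamma_j$ is invertible, then $\bm X+(\cI-\cR)\cS_n(\bm X)$ is aligned for every $\bm X$.
\end{lemma}

\begin{proof}
We show by induction that the columns $l<j$ of $\bm Y_j(\bm X)=\bm X+(\cI-\cR)\cS_j(\bm X)$ are aligned for every $\bm X$. Assume this for $j$. The matrix
\[
(\cI-\cR)\cF_j(\bm v)=\bm v\bm e_j^\tT-\bm Y_j\big(\cR(\bm v\bm e_j^\tT)\big)
\]
then has aligned columns $l<j$, and its column $j$ is $\bm\Gamma_j\bm v$. So the update \eqref{eq:rec} keeps the columns $l<j$ aligned and changes column $j$ from $\bm u_j$ to $\lambda_j(\bm u_j)\bm z_j$.
\end{proof}

\subsection{Validating the Dual Certificate and Completing the Proof}
It remains to show that the $\bm\Gamma_j$ are invertible and that $\cL_t\cS_n(\bm G)$ is small for each level $t$. Given positive weights $\omega_0,\dots,\omega_{n-1}$, put
\[
\|\bm X\|_\omega^2=\max\Big\{\frac1\nu\sum_l\omega_l^2|\bm X[l]|^2,\ \frac1{\nu^2}\max_l\omega_l^2|\bm X[l]|^2\Big\}.
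\]
Setting columns to zero does not increase this norm. The purpose of the weights is to avoid a factor equal to the number of levels. Throughout, $A=2^8$.

\begin{lemma}\label{lem:weights}
For each level $t_0$ there are deterministic positive weights, with $\omega_j\ge1$ on $J_{t_0}$, such that
\[
\|\bm G\|_\omega\le A,\qquad\|\cR(\bm z\bm e_j^\tT)\|_\omega\le A\omega_j
\]
for all $j$ and all $\bm z\in\Omega_j$.
\end{lemma}

\begin{proof}
Fix $k$ for the moment and drop it from the notation. For $\bm X\in\C^{s\times n}$ put
\[
\rho_t(\bm X)=\frac1\nu\sum_{l\in J_t}\|\bm X[l]\|_2^2+\frac1{\nu^2}\max_{l\in J_t}\|\bm X[l]\|_2^2 .
\]
By Cauchy--Schwarz, every $\bm Z$ satisfies
\begin{equation}\label{eq:avg}
\sum_{l\in J_t}\|\cH^\dagger(\bm Z)[l]\|_2^2\le2^{-t}\|\bm E_t\bm Z\bm E_t'\|_\tF^2 .
\end{equation}
The cells of $\bm U\bm V^\tH$ have norm at most $\nu$. With \eqref{eq:corner} and \eqref{eq:avg} this gives $\rho_t(\cH^\dagger(\bm U\bm V^\tH))\le5$.

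Next let $\bm N=\cL(\bm v\bm e_j^\tT)$ with $j\in J_i$ and $\|\bm v\|_2\le1$. Define
\[
\alpha_{ti}=\frac{\|\bm E_t\bm P\bm\Pi_i\|_\tF^2+\|\bm E_t'\bm Q\bm\Pi_i'\|_\tF^2}{2^t\nu}.
\]
Since $\sum_i\bm\Pi_i\preceq4\bm I$ and $\sum_i\bm\Pi_i'\preceq4\bm I$, \eqref{eq:corner} gives $\sum_i\alpha_{ti}\le32$. We claim that
\begin{equation}\label{eq:Lambda}
\rho_t(\cH^\dagger\cP_T(\bm N))\le16\alpha_{ti}+128\cdot4^{i-t}\mathbf 1_{i\le t+3}.
\end{equation}
Write $\cP_T(\bm N)=\bm P\bm N+(\bm I-\bm P)\bm N\bm Q$. By \eqref{eq:N} and \eqref{eq:avg}, the first term of $\rho_t$ is at most $8\alpha_{ti}$. For the second term, fix $l\in J_t$ and average each part of $\bm P\bm N+\bm N\bm Q-\bm P\bm N\bm Q$ over antidiagonal $l$.
\begin{itemize}
\item A cell of $\bm P\bm N\bm Q$ in row $p$ has norm at most $2\sqrt\nu$ times the Frobenius norm of the $p$-th block of $s$ rows of $\bm P\bm\Pi_i$. By Cauchy--Schwarz, the average has norm at most $2\nu\sqrt{\alpha_{ti}}$.
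\item Each column of $\bm N$ has at most one nonzero cell, so the cells of $\bm P\bm N$ have norm at most $2\nu$. They vanish outside the columns occupied by $\bm N$. There are fewer than $2^{i+1}$ such columns, and none meets antidiagonal $l$ if $t\le i-4$. So the average has norm at most $4\nu\,2^{i-t}\mathbf 1_{i\le t+3}$.
\item The same bound holds for $\bm N\bm Q$, with rows in place of columns.
\end{itemize}
Hence the second term is at most $(2\sqrt{\alpha_{ti}}+8\cdot2^{i-t}\mathbf 1_{i\le t+3})^2$, and \eqref{eq:Lambda} follows.

Let $\Lambda_{ti}$ be the average over $k$ of the right side of \eqref{eq:Lambda}. The matrix $\bm\Lambda$ is nonnegative, its row sums are less than $2^{14}$, and $\Lambda_{ti}>0$ for $|t-i|\le1$. Let $(\gamma_t)$ be row $t_0$ of $\sum_{h\ge0}(2^{-15}\bm\Lambda)^h$. Then every $\gamma_t$ is positive, and
\[
\gamma_{t_0}\ge1,\qquad\sum_t\gamma_t\le2,\qquad\sum_t\gamma_t\Lambda_{ti}\le2^{15}\gamma_i .
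\]
Set $\omega_j^2=\gamma_t$ for $j\in J_t$. Every stack satisfies
\[
\|\bm X\|_\omega^2\le\frac1K\sum_k\sum_t\gamma_t\rho_t(\bm X_k).
\]
Thus $\|\bm G\|_\omega^2\le10$. Since the blocks of $\bm z\in\Omega_j$ have norm at most $1$, also $\|\cR(\bm z\bm e_j^\tT)\|_\omega^2\le2^{15}\omega_j^2$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\kappa\nu\le1/(4A)$ and fix a level $t$. With probability at least $1-24n^5e^{-c/(\kappa\nu)}$, every $\bm\Gamma_j$ is invertible and $\|\cL_t\cS_n(\bm G)\|\le1/8$. Here $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Take the weights of Lemma~\ref{lem:weights} for $t_0=t$. We follow the recursion simultaneously on all inputs in the deterministic set
\[
\cX=\{\bm G\}\cup\{\omega_j^{-1}\cR(\bm z\bm e_j^\tT):0\le j<n,\ \bm z\in\Omega_j\}.
\]
It has at most $4n^3$ elements, each with $\|\bm X\|_\omega\le A$.

Let $\cU_j(\bm X)$ have column $\bm u_l(\bm X)$ for $l\le j$, and let it agree with $\bm X-\cR\cS_j(\bm X)$ in the columns $l\ge j$. The two descriptions coincide at $l=j$, and $\cU_0(\bm X)=\bm X$. The norm $\|\cdot\|_\omega$ is a maximum of $n+1$ Euclidean norms of vectors. Placing these vectors along a block diagonal gives a linear map $\Phi$ with $\|\Phi(\bm X)\|=\|\bm X\|_\omega$. Put
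\[
\bm M_j(\bm X)=\operatorname{diag}\big(\cL_t\cS_j(\bm X),\ \Phi(\cU_j(\bm X)-\bm X)\big).
\]
Then $\bm M_0=\bm0$, and the two dimensions of $\bm M_j$ add up to at most $6Ksn\le6n^2$. By \eqref{eq:rec},
\begin{equation}\label{eq:inc}
\bm M_{j+1}-\bm M_j=\Psi_j\bm\Gamma_j^{-1}\big(\lambda_j(\bm u_j)\bm z_j-\bm u_j\big)
\end{equation}
whenever $\bm\Gamma_j$ is invertible. Here
\[
\Psi_j(\bm v)=\operatorname{diag}\big(\cL_t\cF_j(\bm v),\ -\Phi((\cR\cF_j(\bm v))_{>j})\big),
\]
and the subscript $>j$ sets the columns $l\le j$ to zero.

Let $\theta$ be the first $j\le n$ at which $\|\bm M_j(\bm X)\|>1/8$ for some $\bm X\in\cX$, with $\theta=\infty$ if there is none. The event $j<\theta$ is determined by $\bm z_0,\dots,\bm z_{j-1}$. On this event, all $\bm X\in\cX$ satisfy
\begin{equation}\label{eq:before}
\|\cL_t\cS_j(\bm X)\|\le1/8,\qquad\|\cU_j(\bm X)\|_\omega\le2A .
\end{equation}

\emph{Step 1: the moves are bounded before time $\theta$.} Let $j<\min(\theta,n)$ and $\bm z\in\Omega_j$, and put $\bm X'=\omega_j^{-1}\cR(\bm z\bm e_j^\tT)\in\cX$. Then $\cF_j(\bm z)=\bm z\bm e_j^\tT-\omega_j\cS_j(\bm X')$. Consequently $\cR\cF_j(\bm z)$ agrees with $\omega_j\cU_j(\bm X')$ in the columns $l\ge j$. Also $\|\cL_t(\bm z\bm e_j^\tT)\|\le2\cdot\mathbf 1_{j\in J_t}\le2\omega_j$ by \eqref{eq:N}. Applying \eqref{eq:before} to $\bm X'$ gives
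\begin{equation}\label{eq:move}
\|\Psi_j(\bm z)\|\le2A\omega_j,\qquad|(\bm I-\bm\Gamma_j)\bm z|\le2A\nu .
\end{equation}
These bounds extend to the absolutely convex hull
\[
\Ball_j=\Big\{\sum_{\bm z\in\Omega_j}a_{\bm z}\bm z:\ a_{\bm z}\in\C,\ \sum|a_{\bm z}|\le1\Big\}.
\]
By \eqref{eq:round}, every $\bm v$ equals $\E[\lambda_j(\bm v)\bm z_j]$ with $\E|\lambda_j(\bm v)|\le\sqrt\kappa|\bm v|$. Hence
\begin{equation}\label{eq:ball}
\bm v\in\sqrt\kappa\,|\bm v|\,\Ball_j .
\end{equation}
In particular $\Ball_j$ is the unit ball of a norm. By \eqref{eq:move} and \eqref{eq:ball}, the operator norm of $\bm I-\bm\Gamma_j$ for this norm is at most $2A\nu\sqrt\kappa\le1/2$. So $\bm\Gamma_j$ is invertible and $\bm\Gamma_j^{-1}\Ball_j\subset2\Ball_j$.

\emph{Step 2: the stopped process is a small martingale.} Fix $\bm X\in\cX$, and let $\bm\Delta_j$ be the increments of $\bm M_{\min(j,\theta)}(\bm X)$. They vanish for $j\ge\theta$. For $j<\theta$ they are given by \eqref{eq:inc}, and they have conditional mean zero by \eqref{eq:round}. Step 1 and \eqref{eq:ball} yield
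\[
\|\bm\Delta_j\|\le4A\omega_j\big(|\lambda_j(\bm u_j)|+\sqrt\kappa\,|\bm u_j|\big).
\]
By \eqref{eq:round}, it follows that
\[
\|\bm\Delta_j\|\le8A\kappa\omega_j|\bm u_j|,\qquad\E_j\|\bm\Delta_j\|^2\le64A^2\kappa\omega_j^2|\bm u_j|^2 .
\]
The vectors $\bm u_0,\dots,\bm u_j$ are columns of $\cU_j(\bm X)$. For every $j<\min(\theta,n)$, \eqref{eq:before} therefore gives
\[
\omega_j|\bm u_j|\le2A\nu,\qquad\sum_{l\le j}\omega_l^2|\bm u_l|^2\le4A^2\nu .
\]
Using the second bound at the last such $j$, we obtain
\[
\|\bm\Delta_j\|\le16A^2\kappa\nu,\qquad\sum_j\E_j\|\bm\Delta_j\|^2\le256A^4\kappa\nu .
\]

If $\theta\le n$, then $\|\bm M_{\min(n,\theta)}(\bm X)\|>1/8$ for some $\bm X\in\cX$. Theorem~\ref{thm:freedman} and a union bound give
\[
\mathbb P(\theta\le n)\le4n^3\cdot6n^2\,e^{-c/(\kappa\nu)} .
\]
If $\theta=\infty$, then every $\bm\Gamma_j$ is invertible by Step 1, and \eqref{eq:before} holds with $j=n$ and $\bm X=\bm G$.
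\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C$, condition \eqref{eq:rate} implies $\kappa\nu\le1/(4A)$. There are at most $n$ levels. So the conclusion of Lemma~\ref{lem:mart} holds for all of them, except with probability at most
\[
24n^6(sn)^{-cCc_1}\le(sn)^{-c_1},
\]
again for large $C$. On this event, use \eqref{eq:W} with $\bm\Xi=\cS_n(\bm X)$. Lemma~\ref{lem:align} gives the first hypothesis of Theorem~\ref{thm:opt}. For $\bm X=\bm G$, inequality \eqref{eq:four} gives $\|\bm W_k\|\le\|\cL(\bm\Xi_k)\|\le1/2$, which is the second.
\end{proof}

\section{Conclusion}
The program \eqref{eq:mvhl} recovers all $K$ matrices from $n\gtrsim K\mu_0\mu_1sr\log(sn)$ samples when the subspace vectors are centered or $K=1$. Otherwise the bound is multiplied by $(1-\|\E\bm b\|_2^2)^{-1}$, and this factor cannot be removed. Because the certificate is built by exact sequential rounding, a single martingale estimate yields both optimality and uniqueness.

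\begin{thebibliography}{99}
\bibitem{chi} Y. Chi, ``Guaranteed blind sparse spikes deconvolution via lifting and convex optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~10, no.~4, pp.~782--794, 2016.
\bibitem{vhl} J. Chen, W. Gao, S. Mao, and K. Wei, ``Vectorized Hankel lift: A convex approach for blind super-resolution of point sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~12, pp.~8280--8309, 2022.
\bibitem{vargas} E. Vargas, K. V. Mishra, R. Jacome, B. M. Sadler, and H. Arguello, ``Dual-blind deconvolution for overlaid radar-communications systems,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2023.
\bibitem{emac} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.
\bibitem{wang} H. Wang, J. Chen, H. Fan, Y. Zhao, and L. Yu, ``Simultaneous blind demixing and super-resolution via vectorized Hankel lift,'' arXiv:2401.11805, 2024.
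\bibitem{gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1548--1566, 2011.
\bibitem{chen24} J. Chen, ``Fast and provable simultaneous blind super-resolution and demixing for point source signals: Scaled gradient descent without regularization,'' arXiv:2407.09900, 2024.
\bibitem{ripless} E. J. Cand\`es and Y. Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.
\bibitem{hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{ks} R. Kyng and S. Sachdeva, ``Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple,'' in \emph{Proc. IEEE FOCS}, 2016.
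\bibitem{cr} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, no.~6, 2009.
\bibitem{kg} R. Kueng and D. Gross, ``RIPless compressed sensing from anisotropic measurements,'' \emph{Linear Algebra Appl.}, vol.~441, 2014.
\bibitem{peller} V. V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{rdf} J. L. Rubio de Francia, ``Factorization theory and $A_p$ weights,'' \emph{Amer. J. Math.}, vol.~106, 1984.
\bibitem{richter} H. Richter, ``Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten,'' \emph{Bl\"atter der DGVFM}, vol.~3, 1957.
\bibitem{tropp} J. A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, pp.~262--270, 2011.
\end{thebibliography}

\end{document}
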